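# A Short Proof of Schittkowski's Convergence Theorem for Sequential Quadratic Programming with an Augmented Lagrangian Line Search Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Schittkowski's sequential quadratic programming method relaxes its subproblems by an additional variable, reuses old gradients of inactive constraints, and performs a line search on an augmented Lagrangian. We give a short, self-contained proof of his theorem that some accumulation point of the iterates is a Kuhn-Tucker point. As in the original, all search directions must come from the subproblem, the relaxation variable must stay away from one, the Hessian approximations must be uniformly positive along the directions, and the iterates, directions, multipliers, and matrices must be bounded. The long descent estimate of the original proof is replaced by one scalar inequality valid for every constraint. This also removes the original assumption of a lower bound for the weight of the relaxation variable.

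## 1. Introduction

Let $f,g_1,\dots,g_m$ be continuously differentiable functions on $\mathbb R^n$. We are concerned with the problem

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
x\in\mathbb R^n: & g_j(x)=0,\quad j=1,\dots,m_e,\\
& g_j(x)\ge 0,\quad j=m_e+1,\dots,m.
\end{array}\tag{1}
$$

The method of Wilson [11], Han [4], and Powell [6] obtains search directions for (1) from quadratic programs. Schittkowski [8] combined it with a differentiable augmented Lagrangian line search function. In [9] he analysed a practical version that includes Powell's relaxation of inconsistent subproblems and an active set strategy. His main result, Theorems (4.6) and (4.7) of [9], yields a Kuhn-Tucker accumulation point under boundedness and definiteness assumptions. A non-monotone line search was later treated by Dai and Schittkowski [2].

Most of the work in [9] goes into showing that the search direction gives sufficient descent. This takes a chain of nineteen equations and inequalities, in which sums over two different partitions of the constraints are repeatedly regrouped. The present proof is simpler in three respects.

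1. The subproblem and the line search function each provide a complementary pair consisting of a multiplier and a slack. After one slack is scaled by the relaxation factor, a comparison of the pairs gives the descent estimate one constraint at a time. The same computation covers equalities, active inequalities, and inactive inequalities.
2. The optimality condition for the relaxation variable is never used. Hence the lower bound for its weight, assumption (iii) in [9], is not needed.
3. The separate lemma on convergence of the penalty parameters and the explicit comparison of successive line search functions are avoided. Bounded penalty parameters are eventually monotone, and one compactness argument then controls both the steplength and the change of the line search function.

The closest argument outside [8,9] is due to Gill, Murray, Saunders, and Wright [3]; see also the account in [10, Section 2.1]. They include slack variables in the line search and obtain a descent estimate of the same form as ours by adjusting a penalty parameter. Their theory assumes consistent subproblems with independent active gradients, and it does not cover relaxation or old gradients. The slack used below is theirs, and the closed form of the augmented Lagrangian is Rockafellar's [7]. What is added here is the scaled comparison in point 1. The passage from descent to convergence keeps the plan of [9], which rests on the classical steplength argument of Armijo [1].

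Sections 2 and 3 describe the method. The complete proof is in Section 4, and Section 5 comments on its scope.

## 2. Basic concepts

With $L(x,u)\doteq f(x)-\sum_{j=1}^m u_jg_j(x)$, a pair $(x,u)$ is a Kuhn-Tucker point of (1) if

$$
\begin{array}{ll}
\text{a)} & \nabla_xL(x,u)=0,\\
\text{b)} & g_j(x)=0,\quad j\le m_e,\\
\text{c)} & g_j(x)\ge0,\quad u_j\ge0,\quad u_jg_j(x)=0,\quad j>m_e.
\end{array}\tag{2}
$$

Iteration $k$ starts from a point $x_k$, a multiplier estimate $v_k$ with components $v_j^{(k)}$, a symmetric positive-definite matrix $B_k$, and a weight $\rho_k>0$. For a fixed $\epsilon>0$, the inactive and active sets are

$$
K_k^*\doteq\{j>m_e:\ g_j(x_k)>\epsilon,\ v_j^{(k)}\le0\},\qquad J_k^*\doteq\{1,\dots,m\}\setminus K_k^*.\tag{3}
$$

For $j\in K_k^*$, the last computed gradient of $g_j$ is reused. It belongs to some iterate $x_{k(j)}$ with $k(j)\le k$. The subproblem is

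$$
\begin{array}{ll}
\text{minimize} & \frac12d^TB_kd+\nabla f(x_k)^Td+\frac12\rho_k\delta^2\\
d\in\mathbb R^n,\ 0\le\delta\le1: & \nabla g_j(x_k)^Td+(1-\delta)g_j(x_k)=0,\quad j\le m_e,\\
& \nabla g_j(x_k)^Td+(1-\delta)g_j(x_k)\ge0,\quad j\in J_k^*,\ j>m_e,\\
& \nabla g_j(x_{k(j)})^Td+g_j(x_k)\ge0,\quad j\in K_k^*.
\end{array}\tag{4}
$$

We write $(d_k,\delta_k)$ for its solution and $u_k$ for a multiplier vector of the $m$ linearized constraints.

Given penalty parameters $r\in(0,\infty)^m$, put

$$
\lambda_j\doteq\begin{cases}v_j-r_jg_j(x), & j\le m_e,\\ \max(0,\,v_j-r_jg_j(x)), & j>m_e,\end{cases}
\qquad c_j\doteq\frac{v_j-\lambda_j}{r_j}.\tag{5}
$$

The augmented Lagrangian is

$$
\Phi_r(x,v)\doteq f(x)+\sum_{j=1}^m\frac{\lambda_j^2-v_j^2}{2r_j}.\tag{6}
$$

Its $j$-th summand equals $-v_jg_j(x)+\frac12r_jg_j(x)^2$ if $j\le m_e$ or $g_j(x)\le v_j/r_j$, and it equals $-v_j^2/(2r_j)$ otherwise. Thus (6) is the function (10) of [9]. Since $t\mapsto\max(0,t)^2$ has the continuous derivative $2\max(0,t)$, the function $\Phi$ is continuously differentiable jointly in $(x,v,r)$, and

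$$
\nabla_x\Phi_r(x,v)=\nabla f(x)-\sum_{j=1}^m\lambda_j\nabla g_j(x),\qquad \nabla_v\Phi_r(x,v)=-c.\tag{7}
$$

The penalty vector $r_k$ is updated by

$$
r_j^{(k+1)}\doteq\max\left(\sigma_j^{(k)}r_j^{(k)},\ \frac{2m\,(u_j^{(k)}-v_j^{(k)})^2}{(1-\delta_k)\,d_k^TB_kd_k}\right),
\qquad \sigma_j^{(k)}\doteq\min\left(1,\frac{k}{\sqrt{r_j^{(k)}}}\right),\tag{8}
$$

and the line search is applied to

$$
\varphi_k(\alpha)\doteq\Phi_{r_{k+1}}\big(x_k+\alpha d_k,\ v_k+\alpha(u_k-v_k)\big).\tag{9}
$$

## 3. The algorithm

Fix constants $0<\beta<1$, $0<\mu<\frac12$, and $0<\bar\delta<1$.

**(3.1) Algorithm:**

0) Choose $x_0$, $v_0$, $B_0$, $\rho_0$, and $r_0>0$, and evaluate all functions and gradients at $x_0$.

For $k=0,1,2,\dots$:

1) Solve (4). As long as $\delta_k>\bar\delta$, enlarge $\rho_k$ and solve it again.

2) Compute $r_{k+1}$ from (8).

3) If $\varphi_k'(0)\ge0$, enlarge $\rho_k$ and return to Step 1).

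4) Choose $\rho_{k+1}>0$.

5) Starting with $\alpha=1$, let $\alpha_k$ be the first trial value that satisfies
$$
\varphi_k(\alpha)\le\varphi_k(0)+\mu\alpha\varphi_k'(0).\tag{10}
$$
A rejected value $\alpha$ is followed by $\max(\beta\alpha,\hat\alpha)$, where quadratic interpolation gives
$$
\hat\alpha\doteq\frac{-\alpha^2\varphi_k'(0)}{2\big(\varphi_k(\alpha)-\varphi_k(0)-\alpha\varphi_k'(0)\big)}.\tag{11}
$$

6) Put $x_{k+1}\doteq x_k+\alpha_kd_k$ and $v_{k+1}\doteq v_k+\alpha_k(u_k-v_k)$. At $x_{k+1}$, evaluate all functions, $\nabla f$, and $\nabla g_j$ for $j\in J_{k+1}^*$.

7) Choose a symmetric positive-definite $B_{k+1}$.

Any rules for $\rho_k$ are allowed, in particular those of [9]. If the loop in Step 1) fails, [9] resorts to a substitute direction. That case is expressly excluded from the convergence theorems there, and it is excluded here as well.

As in [9], we consider infinite runs in which the formulas are defined, so that $d_k\ne0$ and $r_k>0$. We shall see that $d_k=0$ occurs only at a Kuhn-Tucker point. Positivity is a condition on $r_1$ alone, because $\sigma_j^{(k)}$ vanishes only for $k=0$. It can be guaranteed by setting $\sigma_j^{(0)}=1$, which changes nothing below.

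## 4. Global convergence analysis

We first give all linearized constraints a common form. Let

$$
\big(a_j^{(k)},\theta_j^{(k)}\big)\doteq
\begin{cases}(\nabla g_j(x_k),\,1-\delta_k), & j\in J_k^*,\\ (\nabla g_j(x_{k(j)}),\,1), & j\in K_k^*,\end{cases}
\qquad
w_j^{(k)}\doteq a_j^{(k)T}d_k+\theta_j^{(k)}g_j(x_k).\tag{12}
$$

Then $1-\delta_k\le\theta_j^{(k)}\le1$, and the optimality conditions of (4) include

$$
\begin{array}{ll}
\text{a)} & B_kd_k+\nabla f(x_k)=\sum_{j=1}^m u_j^{(k)}a_j^{(k)},\\
\text{b)} & w_j^{(k)}=0,\quad j\le m_e,\\
\text{c)} & w_j^{(k)}\ge0,\quad u_j^{(k)}\ge0,\quad u_j^{(k)}w_j^{(k)}=0,\quad j>m_e.
\end{array}\tag{13}
$$

If $d_k=0$ and $\delta_k<1$, then $w_j^{(k)}$ is a positive multiple of $g_j(x_k)$, and $u_j^{(k)}=0$ for $j\in K_k^*$. In that case (13) reduces to (2). For $d_k\ne0$ we have the following descent property.

**(4.1) Theorem:** *Let $d_k\ne0$, $\delta_k<1$, and $u_k$ be obtained from (4), and let $r_{k+1}>0$ be given by (8). Then*

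$$
\varphi_k'(0)\le-\tfrac12\,d_k^TB_kd_k.\tag{14}
$$

**Proof:** We drop the index $k$, write $r$ for $r_{k+1}$, and evaluate (5) at $(x_k,v_k)$. Put $e\doteq u-v$, so that $u_j-\lambda_j=e_j+r_jc_j$. By (3) and (5), $\lambda_j=0$ for $j\in K^*$. Hence $\lambda_j\nabla g_j(x)=\lambda_ja_j$ for every $j$, and (7) and (13a) give

$$
\varphi'(0)=-d^TBd+\sum_{j=1}^m\big[(u_j-\lambda_j)\,a_j^Td-c_je_j\big].\tag{15}
$$

Introduce the slack $s_j\doteq g_j(x)-c_j$. If $j\le m_e$, then $s_j=w_j=0$. If $j>m_e$, then $\lambda_j$ and $r_js_j$ are the positive and negative parts of $v_j-r_jg_j(x)$. Thus $(\lambda_j,s_j)$, like $(u_j,w_j)$, is a pair of nonnegative numbers with product zero. In both cases,

$$
(u_j-\lambda_j)(a_j^Td+\theta_jc_j)=(u_j-\lambda_j)(w_j-\theta_js_j)=-\theta_ju_js_j-\lambda_jw_j\le0.\tag{16}
$$

The $j$-th summand in (15) therefore satisfies

$$
\begin{aligned}
(u_j-\lambda_j)\,a_j^Td-c_je_j
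&\le-\theta_jr_jc_j^2-(1+\theta_j)c_je_j &&\text{cf. (16)}\\
&\le-\theta_jr_jc_j^2+2|c_je_j|\ \le\ \frac{e_j^2}{\theta_jr_j} &&\text{since }0<\theta_j\le1\\
&\le\frac{e_j^2}{(1-\delta)r_j}\ \le\ \frac{d^TBd}{2m}. &&\text{cf. (12), (8)}
\end{aligned}
$$

Summation over $j$ proves (14). ∎

In particular, the return in Step 3) is never executed. The next observation, also made in [9], shows that Step 5) is a backtracking procedure.

**(4.2) Lemma:** *If $\varphi_k'(0)<0$, then Step 5) ends after finitely many trials, with $0<\alpha_k\le1$.*

**Proof:** If $\alpha$ violates (10), the denominator in (11) exceeds $2(1-\mu)\alpha|\varphi_k'(0)|$. The next trial value is therefore positive and at most $\max\big(\beta,\frac1{2(1-\mu)}\big)\alpha$. This factor is less than one, and (10) holds for all sufficiently small $\alpha>0$. ∎

We come to the convergence theorem.

**(4.3) Theorem:** *Consider an infinite run of Algorithm (3.1) as specified in Section 3, and assume that*

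(i) $d_k^TB_kd_k\ge\gamma\|d_k\|^2$ *for some $\gamma>0$ and all $k$,*

(ii) $\delta_k\le\bar\delta<1$ *for all $k$,*

(iii) $\{x_k\}$, $\{d_k\}$, $\{u_k\}$, *and* $\{B_k\}$ *are bounded.*

*Let $R_k\doteq\operatorname{diag}(r_1^{(k)},\dots,r_m^{(k)})$. Then there is an infinite index set $S$ with*

a) $\lim_{k\in S}d_k=0$,

b) $\lim_{k\in S}R_{k+1}^{-1/2}(u_k-v_k)=0$.

**Proof:** Put $D_k\doteq d_k^TB_kd_k>0$. By (i) and (8),

$$
\gamma\|d_k\|^2\le D_k,\qquad \|R_{k+1}^{-1/2}(u_k-v_k)\|^2\le\tfrac12D_k.
$$

It thus suffices to prove $\liminf D_k=0$. Suppose instead that $D_k\ge\kappa>0$ for all $k$. Then $\varphi_k'(0)\le-\kappa/2$ by Theorem (4.1).

By Lemma (4.2), $v_{k+1}$ is a convex combination of $v_k$ and $u_k$, so $\{v_k\}$ is bounded. The second argument of the maximum in (8) is then bounded. Since $\sigma_j^{(k)}\le1$, all $r_j^{(k)}$ are bounded by some $M$. For $k\ge\sqrt M$ this gives $\sigma_j^{(k)}=1$, so each $r_j^{(k)}$ is eventually nondecreasing and has a positive limit. Consequently, the points

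$$
\big(x_k+\alpha d_k,\ v_k+\alpha(u_k-v_k),\ r_l\big),\qquad k,l\ge0,\quad 0\le\alpha\le1,
$$

lie in a compact subset of $\mathbb R^n\times\mathbb R^m\times(0,\infty)^m$. On this set, $\Phi$ and its gradient are bounded and uniformly continuous.

The directions $(d_k,u_k-v_k)$ are bounded. Hence there is a $\tau\in(0,1]$, independent of $k$, with

$$
\varphi_k'(\alpha)\le\varphi_k'(0)+\tfrac14\kappa\le\tfrac12\varphi_k'(0)\le\mu\varphi_k'(0),\qquad 0\le\alpha\le\tau.
$$

By integration, every trial value in $(0,\tau]$ satisfies (10). A rejected value $\alpha$ is followed by one of at least $\beta\alpha$, so $\alpha_k\ge\beta\tau$. Using (10), $r_{k+2}-r_{k+1}\to0$, and the uniform continuity of $\Phi$, we obtain

$$
\begin{aligned}
\varphi_{k+1}(0)-\varphi_k(0)
&=\big[\varphi_k(\alpha_k)-\varphi_k(0)\big]+\big[\Phi_{r_{k+2}}(x_{k+1},v_{k+1})-\Phi_{r_{k+1}}(x_{k+1},v_{k+1})\big]\\
&\le-\tfrac12\mu\beta\tau\kappa+o(1).
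\end{aligned}
$$

Thus $\varphi_k(0)\to-\infty$, although $\Phi$ is bounded on the compact set. This is a contradiction. ∎

A passage to the limit in (13) completes the argument.

**(4.4) Theorem:** *Under the assumptions of Theorem (4.3), some accumulation point $(x^*,u^*)$ of $\{(x_k,u_k)\}$ is a Kuhn-Tucker point of (1).*

**Proof:** After passing to an infinite subset of $S$, we have $x_k\to x^*$, $u_k\to u^*$, and $\theta_j^{(k)}\to\theta_j^*\ge1-\bar\delta>0$ along $S$. The vectors $a_j^{(k)}$ are gradients at points of a bounded sequence, so $a_j^{(k)T}d_k\to0$ and $w_j^{(k)}\to\theta_j^*g_j(x^*)$. Hence (13b,c) imply (2b,c).

For all large $k\in S$ and all $j\in K_k^*$, (3) and (12) give $w_j^{(k)}>\epsilon+a_j^{(k)T}d_k>0$, and therefore $u_j^{(k)}=0$. The old gradients then disappear from (13a), which becomes

$$
\nabla_xL(x_k,u_k)=-B_kd_k.
$$

The right-hand side tends to zero along $S$, and (2a) follows. ∎

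Theorems (4.3) and (4.4) contain Theorems (4.6) and (4.7) of [9]. Those theorems assume, besides (i) to (iii) above, that

$$
\rho_k\ge\frac{1}{\gamma(1-\bar\delta)^2}\,\Big\|\sum_{j\in J_k}v_j^{(k)}\nabla g_j(x_k)\Big\|^2\quad\text{for all }k,\tag{17}
$$

where $J_k$ consists of the indices with $j\le m_e$ or $g_j(x_k)\le v_j^{(k)}/r_j^{(k+1)}$. Condition (17) has not been used here.

## 5. Further comments

Under assumption (i), estimate (14) gives $\varphi_k'(0)\le-\frac12\gamma\|d_k\|^2$, whereas Theorem (4.2) of [9] has the factor $\frac14$. The constant in (14) cannot be improved. Take $n=m=m_e=1$, $f(x)=-x$, $g_1(x)=\frac12(x-1)$, $x_0=0$, $v_0=-1$, and $B_0=r_0=1$. Then $d_0=1$, $\delta_0=0$, $u_0=0$, and $r_1=2$. Hence $\varphi_0(\alpha)=-\alpha-\frac14(\alpha-1)^2$ and $\varphi_0'(0)=-\frac12$.

For $j\in J_k^*$, the proofs require only $1-\delta_k\le\theta_j^{(k)}\le1$. The results of Section 4 therefore hold under the same assumptions if the factor $1-\delta$ in (4) is attached to only some of the active constraints. An example is the relaxation of violated constraints alone, as in the subproblem described in [5, Section 3.3].

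Although Algorithm (3.1) of [9] uses the factors $\sigma_j^{(k)}$ in (8), that paper also discusses general factors with $\sum_k(1-\sigma_j^{(k)})<\infty$. If these lie in $(0,1]$, only one step in the proof of Theorem (4.3) changes. The products $\pi_k\doteq\prod_{i<k}\sigma_j^{(i)}$ have a positive limit, and $r_j^{(k)}/\pi_k$ is nondecreasing. A bounded sequence $\{r_j^{(k)}\}$ thus again has a positive limit.
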